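\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sampling the rows: a short proof of the limits on $l_0$ cost of non-adaptive sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $l_0$ cost of a sensing matrix is its number of non-zero entries. Dutta and Grover showed that non-adaptive recovery of an $N$-dimensional one--sparse signal from $\Theta(\log_2 N)$ measurements costs $\Theta(N\log_2 N)$, whereas adaptive bisection costs $\mathcal{O}(N)$. Their result covers binary matrices without noise, and real matrices with bounded columns in Gaussian noise. We derive both cases from one chain of inequalities, obtained by counting the columns supported in a random set of rows. The proof uses no binomial estimates, no entropy and no limiting argument. It gives an explicit bound for every $N\geq 2$ and every number of measurements $M\geq\log_2 N$. For binary matrices with $M\leq N$, this bound is tight up to an absolute constant.
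\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing seeks to recover a sparse vector $\bm{x}\in\mathbb{R}^N$ from a small number $M$ of linear measurements
\begin{equation}\label{model}
\bm{y}=\bm{A}\bm{x}+\bm{z},
\end{equation}
where $\bm{A}$ is an $M\times N$ matrix and $\bm{z}$ is standard Gaussian noise. A non-adaptive strategy fixes $\bm{A}$ in advance. An adaptive one may look at the earlier measurements before it chooses each row.

Dutta and Grover \cite{dutta} compared the two by counting the non-zero entries of $\bm{A}$. For a one--sparse signal and $M=\Theta(\log_2 N)$, they proved that a constant fraction of the entries of a non-adaptive matrix must be non-zero, provided that the matrix is binary or, in noise, that its columns are suitably bounded. Bisection \cite{davenport} needs only $\mathcal{O}(N)$ non-zero entries. Their proof fills the matrix with the cheapest possible columns and studies the column weight $r_0$ at which this process stops. It bounds $r_0/M$ away from $1/2$, compares a partial binomial sum with its last term, controls the unfinished layer, and then bounds $r_0/M$ away from $0$, using two-sided entropy estimates for binomial coefficients. These steps are carried out once for each of the two settings.

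In this paper, we replace all of these steps by the single line (\ref{chain}), which serves both settings. The theorems are those of \cite{dutta}, with explicit constants added. The reduction to sphere packing and the comparison of volumes also come from \cite{dutta}, and we prove them again here.

Several earlier arguments are close. A binary matrix with distinct columns is a separating system, and Katona's entropy argument \cite{katona} already gives a short proof of the binary theorem. It does not carry over directly to real matrices, where one entry can identify a column. For real matrices, Nelson and Nguyen \cite{nelson} bound the weight of the heaviest column from below, under the stronger assumption that the columns are nearly orthogonal unit vectors. One can also shorten \cite{dutta} by the usual count of sparse vectors, one support at a time, as in \cite{baraniuk}. That route still has to discard the heavy columns, estimate $\binom{M}{k}$, and solve an inequality of the form $k\log(CM/k)\geq\log(N/2)$. The proof below needs none of these steps. Its device, a random restriction followed by convexity, is borrowed from the well-known probabilistic proof of Hansel's lemma on separating systems (see \cite{hansel,bollobas} for the lemma). The link between weights and subcodes of restricted support is likewise familiar in coding theory \cite{ashikhmin}. Our contribution is to apply these ideas to the packing problem of \cite{dutta}.

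\textit{Why should a random set of rows reveal the cost?} A small set of rows has room for only a few distinguishable columns. A sparse column, however, has a good chance of fitting inside a small random set of rows. If the columns were sparse on average, too many of them would fit.

\section{Notation and Problem Formulation}

Write $A_1,\ldots,A_N$ for the columns of $\bm{A}$, and $\|A_i\|_0$ for the number of non-zero entries of $A_i$. The $l_0$ cost is
\begin{equation}
\|\bm{A}\|_{0,0}=\sum_{i=1}^N\|A_i\|_0 .
\end{equation}
For a set of rows $S\subseteq\{1,\ldots,M\}$, let $n(S)$ be the number of columns that vanish outside $S$. Throughout, $N\geq2$ and $M=T\log_2 N$ with $T\geq1$. Since $\|\bm{A}\|_{0,0}\leq MN=TN\log_2 N$, only the lower bound in a claim of cost $\Theta(N\log_2 N)$ needs proof when $T$ is constant.

The signal is $\bm{x}=\mu\bm{e}_i$, where $\mu>0$ and $\bm{e}_i$ is an unknown standard basis vector. A strategy achieves \emph{error probability $\epsilon$} if, for each $i$, its decoder outputs $i$ with probability at least $1-\epsilon$. Random strategies and average error are treated in Section~\ref{random}. We write $Q(a)=(2\pi)^{-1/2}\int_a^\infty e^{-b^2/2}\,db$, and take $0<\epsilon<1/2$ so that $Q^{-1}(\epsilon)>0$. All parameters may depend on $N$ unless they are called constant.

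\section{Main Results}

The first theorem concerns binary matrices in the absence of noise.

\begin{theorem}\label{binary}
If $\bm{A}\in\{0,1\}^{M\times N}$ allows every one--sparse signal of amplitude $\mu$ to be recovered from $\bm{A}\bm{x}$, then
\begin{equation}
\|\bm{A}\|_{0,0}\geq\frac{N\log_2 N}{2\log_2(3T)}.
\end{equation}
In particular, the cost is $\Theta(N\log_2 N)$ for constant $T$.
\end{theorem}

\textit{Proof Sketch:} The columns are distinct, so $n(S)\leq2^{|S|}$. We average this inequality over a random $S$.

The second theorem allows real entries and noise.

\begin{theorem}\label{real}
Suppose that $\bm{A}\in\mathbb{R}^{M\times N}$ has $\|A_i\|_2\leq\tau$ for all $i$ and achieves error probability $\epsilon$ in (\ref{model}). Put $\rho=\mu\tau/Q^{-1}(\epsilon)$. Then $\rho\geq1$ and
\begin{equation}\label{bound}
\|\bm{A}\|_{0,0}\geq\frac{N\log_2 N}{2\log_2(3\rho T)}.
\end{equation}
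In particular, the cost is $\Theta(N\log_2 N)$ when $T$ is constant and $\tau=\Theta(Q^{-1}(\epsilon)/\mu)$.
\end{theorem}

\textit{Proof Sketch:} The columns are well separated, so a comparison of volumes gives $n(S)\leq(1+\rho)^{|S|}$. We take the same average.

\begin{corollary}\label{gap}
Bisection has $l_0$ cost at most $N-1$ and uses at most $\lceil\log_2 N\rceil$ measurements. For bounded $T$ and $\rho$, the costs in Theorems \ref{binary} and \ref{real} are therefore larger by a factor $\Omega(\log_2 N)$.
\end{corollary}

The complete proofs of the two theorems occupy the first three subsections below. The remaining subsections are supplements.

\section{Proofs of Theorems 1 and 2}

\subsection{Preliminary Result}

\begin{lemma}\label{key}
Let $\rho\geq1$. If $n(S)\leq(1+\rho)^{|S|}$ for every set of rows $S$, then (\ref{bound}) holds.
\end{lemma}

\begin{IEEEproof}
Put each row in $S$ independently with probability $p=1/(3\rho T)$. The column $A_i$ vanishes outside $S$ with probability $p^{\|A_i\|_0}$. Hence, starting with the AM--GM inequality,
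\begin{equation}\label{chain}
N p^{\|\bm{A}\|_{0,0}/N}
\;\leq\;\sum_{i=1}^N p^{\|A_i\|_0}
\;=\;\mathbb{E}\,n(S)
\;\leq\;\mathbb{E}\,(1+\rho)^{|S|}
\;=\;(1+\rho p)^M
\;\leq\;\sqrt{N}.
\end{equation}
The second equality holds by independence. The last step holds because $(1+\rho p)^M\leq e^{\rho pM}=e^{(\log_2 N)/3}$ and $e^{1/3}<\sqrt2$. Thus $(3\rho T)^{\|\bm{A}\|_{0,0}/N}\geq\sqrt N$, which is (\ref{bound}).
\end{IEEEproof}

\subsection{Binary Sensing Matrices}

\begin{IEEEproof}[Proof of Theorem \ref{binary}]
The measurements $\mu A_i$ determine $i$, so the columns are distinct. Exactly $2^{|S|}$ binary vectors vanish outside $S$. Lemma~\ref{key} therefore applies with $\rho=1$.
\end{IEEEproof}

\subsection{Real Valued Sensing Matrices in Noise}

\begin{IEEEproof}[Proof of Theorem \ref{real}]
Let $f_i$ be the density of $\mathcal{N}(\mu A_i,\bm{I})$, and let $D_i$ be the set on which the decoder outputs $i$. For $i\neq j$,
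\begin{equation}\label{test}
2\epsilon\;\geq\;\int_{D_i^c}f_i+\int_{D_i}f_j\;\geq\;\int\min(f_i,f_j)\;=\;2Q\!\left(\frac{\mu\|A_i-A_j\|_2}{2}\right).
\end{equation}
The equality follows by integrating on each side of the hyperplane that bisects the two means. So the columns are at pairwise distance at least $d=2Q^{-1}(\epsilon)/\mu$. In particular $d\leq2\tau$, that is, $\rho=2\tau/d\geq1$.

Fix a non-empty $S$, and regard the columns that vanish outside $S$ as points of $\mathbb{R}^{|S|}$. The open balls of radius $d/2$ around them are disjoint, and lie in the ball of radius $\tau+d/2$ around the origin. Comparing volumes,
\begin{equation}\label{volume}
n(S)\leq\left(\frac{\tau+d/2}{d/2}\right)^{|S|}=(1+\rho)^{|S|}.
\end{equation}
This also holds for empty $S$, since at most one column is zero. Now apply Lemma~\ref{key}.
\end{IEEEproof}

The decoder was used only to separate pairs of columns. Thus (\ref{bound}), with $\rho=2\tau/d$, holds for any $N$ vectors of norm at most $\tau$ at pairwise distance at least $d$. This is the sphere packing form of the result in \cite{dutta}.

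\subsection{Comparison with Adaptive Sensing}

\begin{IEEEproof}[Proof of Corollary \ref{gap}]
We recall the standard argument \cite{dutta,davenport}. While $m\geq2$ candidate positions remain, measure the sum of $\lfloor m/2\rfloor$ of them. Keep those positions if the result exceeds $\mu/2$, and keep the others if not. This ends within $\lceil\log_2 N\rceil$ steps. Each step discards at least as many positions as it senses, and $N-1$ positions are discarded in all.
\end{IEEEproof}

Without noise this search is exact. In noise it errs with probability at most $\lceil\log_2 N\rceil Q(\mu/2)$, so, as in \cite{dutta}, it is reliable once the amplitude is large enough.

\subsection{Discussion on Higher Orders of $M$}

The explicit bounds did not require $T$ to be constant. For binary matrices, Theorem~\ref{binary} is tight within a factor of $14$ whenever $\log_2 N\leq M\leq N$, as the familiar encoding by digits shows.

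Let $b=1+\lfloor M/\lceil\log_2 N\rceil\rfloor\geq2$ and $k=\lceil\log_b N\rceil$. Write $0,\ldots,N-1$ with $k$ digits in base $b$, and use one row to indicate each pair of a digit position and a non-zero digit value. This takes $k(b-1)\leq M$ rows, and any other rows are left zero. The columns are distinct and have weight at most $k$. Since $b\geq T/2$, we have $3T\leq6b\leq b^4$. Also $3T\leq3N\leq N^3$. Hence
\begin{equation}
\|\bm{A}\|_{0,0}\leq Nk\leq N\left(\frac{4\log_2 N}{\log_2(3T)}+1\right)\leq\frac{7N\log_2 N}{\log_2(3T)}.
\end{equation}

\subsection{Discussion on Random Strategies}\label{random}

Suppose now that the matrix and decoder are random, independently of the signal and noise. Every realization is binary (in which case put $\rho=1$) or has columns of norm at most $\tau$. Assume only that the error is at most $\epsilon$ on average over the strategy and a uniform index $i$. We show that the expected cost is still $\Theta(N\log_2 N)$ for bounded $T$ and $\rho$.

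Let $\epsilon_i$ be the error probability at $i$, conditional on the realized strategy. In the binary case, call $i$ \emph{good} if $\epsilon_i=0$. Good columns are distinct, and their number $g$ satisfies $\mathbb{E}g\geq N/2$.

In the Gaussian case, put $q=Q^{-1}(\epsilon)$ and call $i$ good if $\epsilon_i\leq Q(q/2)$. By the argument of (\ref{test}), good columns are at least $d/2$ apart. By Markov's inequality, the expected fraction of other columns is at most $Q(q)/Q(q/2)$. Shifting the integration variable by $q/2$ bounds this ratio by $e^{-3q^2/8}$. To see that $q$ is large, let $f_0$ be the noise density, so that $\int f_i^2/f_0=e^{\mu^2\|A_i\|_2^2}\leq e^{\rho^2q^2}$. As the $D_i$ are disjoint, two applications of Cauchy--Schwarz give
\begin{equation}\label{large}
\frac12\leq\mathbb{E}\,\frac1N\sum_{i=1}^N\int_{D_i}f_i
\leq\mathbb{E}\,\frac{e^{\rho^2q^2/2}}{N}\sum_{i=1}^N\left(\int_{D_i}f_0\right)^{1/2}
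\leq\frac{e^{\rho^2q^2/2}}{\sqrt N}.
\end{equation}
Thus $q\to\infty$, and again $\mathbb{E}g\geq N/2$ for large $N$.

In either case $g\leq N$, so $g\geq N/4$ with probability at least $1/3$. The good columns satisfy (\ref{volume}) with $2\rho$ in place of $\rho$. On this event, apply (\ref{chain}) to them alone with $p=1/(6\rho T)$. It gives $g\,p^{\|\bm{A}\|_{0,0}/g}\leq\sqrt N$. For large $N$ we conclude that
\begin{equation}
\mathbb{E}\|\bm{A}\|_{0,0}\geq\frac{N\log_2(\sqrt N/4)}{12\log_2(6\rho T)}.
\end{equation}

Inequality (\ref{large}) also shows that, for bounded $\rho$, decoding among all $N$ signals requires $\epsilon$ to decrease with $N$. The hypotheses of Theorem~\ref{real} can indeed be met in this way. If $M\geq8\ln N$, Hoeffding's inequality shows that a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}\leq1/N$ of $\{\pm1\}^M$. We can therefore choose greedily $N$ sign vectors at pairwise Hamming distance at least $M/4$. Scaled to norm $\tau=4\sqrt{\ln N}/\mu$, they are at least $\tau$ apart. Nearest-neighbour decoding then errs with probability at most $NQ(2\sqrt{\ln N})\leq1/N$, and $\rho\to2\sqrt2$ for $\epsilon=1/N$.

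\section{Conclusions}

Both theorems of Dutta and Grover follow from the fact that a set $S$ of rows supports at most $(1+\rho)^{|S|}$ distinguishable columns. One average over $S$ turns this into a bound on the $l_0$ cost, with explicit dependence on the number of measurements and on the column norms. We have considered only one--sparse signals, and make no claim about the extension to $K$--sparse signals outlined at the end of \cite{dutta}.

\begin{thebibliography}{9}

\bibitem{dutta}
S.~Dutta and P.~Grover, ``Adaptivity provably helps: information-theoretic limits on $l_0$ cost of non-adaptive sensing,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2016, arXiv:1602.04260.

\bibitem{davenport}
M.~Davenport and E.~Arias-Castro, ``Compressive binary search,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2012, pp. 1827--1831.

\bibitem{katona}
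G.~Katona, ``On separating systems of a finite set,'' \emph{Journal of Combinatorial Theory}, vol.~1, pp. 174--194, 1966.

\bibitem{nelson}
J.~Nelson and H.~L. Nguyen, ``Sparsity lower bounds for dimensionality reducing maps,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 2013, arXiv:1211.0995.

\bibitem{baraniuk}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constructive Approximation}, vol.~28, no.~3, pp. 253--263, 2008.

\bibitem{hansel}
G.~Hansel, ``Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables,'' \emph{C. R. Acad. Sci. Paris}, vol.~258, pp. 6037--6040, 1964.

\bibitem{bollobas}
B.~Bollob\'as and A.~Scott, ``On separating systems,'' \emph{European Journal of Combinatorics}, vol.~28, no.~4, pp. 1068--1071, 2007.

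\bibitem{ashikhmin}
A.~Ashikhmin and A.~Barg, ``Binomial moments of the distance distribution: bounds and applications,'' \emph{IEEE Transactions on Information Theory}, vol.~45, no.~2, pp. 438--452, 1999.

\end{thebibliography}
\end{document}
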